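# Minimax State Aggregation Learning with Many Meta-States and Slow Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

A soft state aggregation model describes a Markov chain on $p$ states through $r$ latent meta-states. Duan, Ke and Wang showed that it can be learned from a trajectory of length $n$ when every meta-state has an anchor state. We determine the optimal accuracy when $r$ and the mixing time $\tau_*$ may both grow. For both the aggregation and the disaggregation distributions, the minimax rate of the average total variation error is $\sqrt{p(r+\log p)/n}$. The rate for the worst single distribution is $\sqrt{pr\log p/n}$. Exact recovery of anchor states with margin $\delta$ takes order $\delta^{-2}p\log p$ transitions, with no factor of $r$. The last two bounds hold for all $r$, and we prove that they are optimal for $r\le p^{1/3}$. The mixing time enters only through the requirement $n\gtrsim r\tau_*\log r$, which cannot be weakened. One estimator, computed by an SVD and convex programming, attains all of these bounds.

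## 1 Introduction

State aggregation replaces a large dynamical system by a small one that is easier to interpret and control. In its soft version [18], each transition passes through one of $r$ meta-states. The transition matrix then factors as $P=UV^\top$, where the rows of $U$ are the aggregation distributions and the columns of $V$ are the disaggregation distributions.

Duan, Ke and Wang [1] gave the first statistical guarantees for learning these factors. For $n=\widetilde\Omega(\tau_*p^{3/2}r)$, their average error on $V$ is
$$\widetilde O\Big(\big(1+p\sqrt{\tau_*/n}\big)\sqrt{\tau_*pr/n}\Big),$$
and their bound on $U$ is larger by a factor $r^{3/2}$. They recover the anchor states from $\widetilde\Omega(\delta^{-2}\tau_*p^{3/2}r)$ transitions. Although $r$ and $\tau_*$ appear in these formulas, the regularity conditions of [1] force both to be bounded (Proposition 1). This paper treats systems with many meta-states and slow dynamics.

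**Our contributions.**

1. We show that the minimax average error is $\sqrt{p(r+\log p)/n}$ for both $U$ and $V$, for all $2\le r\le p/4$. The costs of many meta-states and of unknown anchors add.
2. We estimate every individual distribution to within $\sqrt{pr\log p/n}$. A lower bound shows that for this loss the two costs multiply.
3. We recover all anchor states from $O(\delta^{-2}p\log p+r\tau_*\log r)$ transitions. For large $r$, this can be far too few to estimate $U$ or $V$ consistently.
4. We remove $\tau_*$ from all error rates and identify the trajectory length $r\tau_*\log r$ needed to do so.
5. We drop the eigen-gap condition, the condition on meta-state transitions, and the simplex-finding assumption of [1].

**Connection to literature.** Zhang and Wang [2] estimate the low-rank matrix $P$ itself. Stojanovic, Jedra and Proutiere [3] prove row-wise singular subspace bounds for $n=\widetilde\Omega(\tau_*pr^3)$. Their bounds carry a factor $\sqrt{\tau_*}$, and they do not estimate $U$ or $V$.

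The closest results concern topic models with anchor words [4], where the rows of the count matrix are independent. In our notation, Bing, Bunea and Wegkamp [5] prove lower bounds of order $\sqrt{pr/n}$ for the average and the worst column of $V$, and match them up to logarithms under further conditions. Ke and Wang [6] treat short documents for fixed $r$. Fan, Ke and Shi [7] obtain the average error $\sqrt{pr\log n/n}$ for growing $r$. These results do not distinguish the average loss from the worst-case loss.

Several of our tools come from earlier work. Reading a trajectory as independent samples from each row is a standard device [9, 10], and Poisson approximation is used in [3]. Our vertex search is Gillis's successive nonnegative projection algorithm [8]. The final fit combines regression on anchor columns [4, 5] with a two-sided sketch [11]. The variance penalty is in the spirit of [12]. The lower bounds use the second-moment method of sparse detection [13] and a coupon-collector argument as in [10].

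## 2 Soft State Aggregation Model and Loss Functions

Let $X_0,\dots,X_n$ be an ergodic Markov chain on $p$ states with an arbitrary initial law. Its transition matrix is
$$P=UV^\top,\qquad U,V\in\mathbb R_+^{p\times r},\qquad U\mathbf 1=\mathbf 1,\qquad V^\top\mathbf 1=\mathbf 1,\qquad r\ge2 .$$
Thus $X_t=i$ selects a meta-state $Z_t$ from the row $u_i$ of $U$, and $Z_t=k$ selects $X_{t+1}$ from the column $V_k$. Let $\pi$ be the stationary distribution and let
$$\tau_*=\min\{t\ge1:\max_i\|(P^t)_{i,\cdot}-\pi^\top\|_1\le1/2\}.$$

**Definition 1** ([1]). State $j$ is an *anchor state* of meta-state $k$ if $V_{jk}$ is the only nonzero entry in row $j$ of $V$. The set of anchor states is $\mathcal A^*$. The *margin* is $\delta=\min_{j\notin\mathcal A^*}\delta_j$, where
$$\delta_j=1-\max_k\mathbb P_{X_0\sim\pi}(Z_0=k\mid X_1=j).$$
We set $\delta=1$ if every state is an anchor.

**Assumption 1.** Every meta-state has an anchor state.

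We consider four losses:
$$\bar L_V=\frac1r\sum_k\|\widehat V_k-V_k\|_1,\qquad \bar L_U=\frac1p\sum_i\|\widehat u_i-u_i\|_1,$$
$$L_V^{\max}=\max_k\|\widehat V_k-V_k\|_1,\qquad L_U^{\max}=\max_i\|\widehat u_i-u_i\|_1 .$$
The upper bounds hold under one common relabeling of the meta-states. The lower bounds allow the best relabeling for each loss.

A second normalization of the factors will be convenient:
$$a=U^\top\mathbf 1,\quad d=P^\top\mathbf 1,\quad A=U\,\mathrm{diag}(a)^{-1},\quad M=\mathrm{diag}(a)V^\top,\quad w_j=Me_j/d_j .$$
Then $P=AM$, and the columns of $A$ and all the $w_j$ are probability vectors. State $j$ is an anchor of $k$ exactly when $w_j=e_k$.

We write $\|\cdot\|$ for the Euclidean or spectral norm. For a matrix, $\|\cdot\|_{2,\infty}$ is the largest Euclidean row norm, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the largest absolute column and row sums, and $|\cdot|_1$ is the sum of all absolute entries.

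## 3 A State Aggregation Algorithm with Balanced Anchors

*Insight 1: Rough singular vectors are enough if their rows are small.* For any fixed $R\in\mathbb R^{p\times r}$, the points $R^\top Pe_j/d_j=(R^\top A)w_j$ lie in a simplex, with the anchors at its vertices. An inaccurate $R$ therefore causes no bias. We only need $R^\top A$ to be well conditioned and the rows of $R$ to be small. A convex program provides both properties, so no entry-wise eigenvector analysis is needed.

*Insight 2: Nonnegativity separates the search error from the estimation error.* Searching over $p$ states finds a near-anchor with Euclidean error $\sqrt{p\log p/n}$. For a probability vector $w$ we have $\|w-e_k\|_1\le2\|w-e_k\|$, so passing to total variation costs no factor $\sqrt r$. Refitting on fresh data then costs $\sqrt{pr/n}$, with no logarithm.

*Insight 3: Near-anchors should be chosen jointly.* If all $r$ near-anchors lean toward the same meta-state, their errors accumulate in its distribution. A linear program spreads this contamination over the meta-states.

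Let $\mathcal N(x)=x_+/\|x_+\|_1$, taken to be uniform if $x_+=0$. Singular matrices, if they occur, are pseudo-inverted, and $0/0=0$.

**Algorithm 1.** *Input:* the trajectory, $r$, a batch size $m$, and a threshold $\delta_0$.

0. **Split.** For each state $i$, list the states that follow its successive visits. Cut four consecutive batches with independent Poisson$(m)$ lengths from the front of the list, stopping if the list runs out. Let $m\widehat P_s(i,j)$ be the number of copies of $j$ in batch $s$ of state $i$.

1. **Flatten.** Let $\widehat G,\widehat H$ contain the top $r$ left and right singular vectors of $\widehat P_1$. Set
$$R=\sqrt{p/r}\cdot\operatorname{argmin}\{\|X\|_{2,\infty}:\|X-\widehat G\|\le1/4\},$$
and define $S$ from $\widehat H$ in the same way.

2. **Search.** Put $\widehat d=\widehat P_2^\top\mathbf 1$ and $y_j=R^\top\widehat P_2e_j/\widehat d_j$. For $k=1,\dots,r$, let $j_k$ maximize the distance from $y_j$ to $\mathrm{conv}\{0,y_{j_1},\dots,y_{j_{k-1}}\}$. Set
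$$\mathcal C_k=\{j:\|y_j-y_{j_k}\|\le\delta_0\},\qquad \widehat{\mathcal A}=\textstyle\bigcup_k\mathcal C_k .$$

3. **Balance.** Put $F=R[y_{j_1},\dots,y_{j_r}]^{-\top}$, $\lambda=\sqrt r\,\delta_0$, and
$$g_{jl}=\frac1{\widehat d_j}\sum_i\widehat P_3(i,j)\,(F_{il}+\lambda F_{il}^2),\qquad \mu_{kl}=\min_{j\in\mathcal C_k}g_{jl}.$$
Choose probability vectors $x_k$ supported on $\mathcal C_k$ that minimize
$$\max_l\sum_{k\ne l}\sum_jx_k(j)\,(g_{jl}-\mu_{kl}).\tag{1}$$
Let $\Gamma=\mathrm{diag}(\widehat d)^{-1}[x_1,\dots,x_r]$.

4. **Refit.** Compute
$$\widehat M=(R^\top\widehat P_4\Gamma)^{-1}R^\top\widehat P_4,\qquad \widehat A=\widehat P_4S(R^\top\widehat P_4S)^{-1}R^\top\widehat P_4\Gamma,\qquad \widehat a=\widehat M\mathbf 1 .$$
Let $\widetilde U$ have columns $\widehat a_k\,\mathcal N(\widehat Ae_k)$.

*Output:* $\widehat V_k=\mathcal N(\widehat M^\top e_k)$, $\widehat u_i=\mathcal N(\widetilde U^\top e_i)$, and $\widehat{\mathcal A}$.

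**Remark.** The algorithm uses one SVD, two semidefinite programs, $pr$ convex quadratic programs, and one linear program. It does not use $\tau_*$ or $\delta$.

## 4 Main Statistical Results

We keep Assumption 1 and two of the five regularity conditions of [1], with their original labels:

- **(a)** $c_1/p\le\pi_j\le C_1/p$ for all $j$.
- **(c)** $\lambda_{\min}(U^\top U)\ge c_2p/r$ and $\lambda_{\min}(V^\top V)\ge c_2r/p$.

The omitted conditions are (b), that $\max_k(U^\top\pi)_k=O(1/r)$; (d), a gap between the top two singular values; and (e), that the entries of $U^\top PV$ are within a constant factor $C_4$ of one another.

**Proposition 1.** *Conditions (a) and (c) imply (b). If (e) also holds, then $r$ and $\tau_*$ are bounded in terms of $c_1,C_1,c_2,C_4$.*

For the upper bounds, fix $\eta\in(0,1/2]$ and run Algorithm 1 with
$$\ell=\log(p/\eta),\qquad m=\frac{c_1n}{64p},\qquad \delta_0=C_0\sqrt{\ell/m}.$$
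Here $C_0$ is a sufficiently large constant depending on $c_1,C_1,c_2$. All other constants depend only on these four numbers. Theorems 1–4 assume (a), (c), Assumption 1, and
$$n\ge C\big(p\ell+r\tau_*\log(r/\eta)\big).\tag{2}$$
Their conclusions hold together with probability at least $1-\eta$.

### 4.1 Large-deviation bounds for the selected anchors

The matrix $T=M\Gamma$ equals the identity if we select true anchors and know $d$ exactly.

**Theorem 1 (Column-wise and row-wise bounds for $T$).** *We have $\|T-I\|_1\le C\sqrt{p\ell/n}$. If also $n\ge Cpr\ell$, then $\|T-I\|_\infty\le C\sqrt{pr\ell/n}$.*

### 4.2 Statistical guarantees

**Theorem 2 (Average error).**
$$\bar L_V+\bar L_U\le C\sqrt{\frac{p\,\big(r\log(1/\eta)+\log p\big)}{n}} .$$

**Theorem 3 (Error of every distribution).**
$$L_V^{\max}+L_U^{\max}\le C\sqrt{\frac{pr\log(p/\eta)}{n}} .$$

**Theorem 4 (Exact recovery of anchor states).** *If $n\ge C\delta^{-2}p\log(p/\eta)$, then $\widehat{\mathcal A}=\mathcal A^*$.*

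### 4.3 Minimax lower bounds

Let $p\ge4r$ and let $\tau\ge3$ be an integer. Let $\mathcal P$ be the class of stationary chains with $\tau_*\le\tau$ that satisfy Assumption 1, (a) and (c), where $c_1\le1/4$, $C_1\ge4$ and $c_2\le1/16$. Put $\ell_0=\log(1+p/r^2)$. In the next two theorems, $c>0$ is an absolute constant.

**Theorem 5 (Lower bounds for the rates).** *For every estimator, each of the following events has probability at least $1/4$ under some chain in $\mathcal P$:*

1. *$\bar L_V\ge c\min\{1,\sqrt{p(r+\log p)/n}\}$, and likewise for $\bar L_U$.*
2. *$L_V^{\max}\ge c\min\{1,\sqrt{pr(1+\ell_0)/n}\}$, and likewise for $L_U^{\max}$.*
3. *$\widehat{\mathcal A}\ne\mathcal A^*$, provided $n\le c\,\delta_*^{-2}p\ell_0$ for some $\delta_*\in(0,1/20]$. Here the chain can be chosen with $\delta\ge\delta_*$.*

**Theorem 6 (Lower bound for the trajectory length).** *If $n\le c\,r\tau\log r$, then every estimator has $L_V^{\max}\ge1/10$, and hence $\bar L_V\ge1/(10r)$, with probability at least $1/4$ under some chain in $\mathcal P$.*

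At fixed confidence and under (2), Theorems 2 and 5 match for all $2\le r\le p/4$. For $r\le p^{1/3}$ we have $\ell_0\asymp\log p$, so Theorems 3 and 4 are sharp as well. In that range, learning every distribution to a small accuracy $\varepsilon$ with probability $0.9$ takes
$$n\asymp\varepsilon^{-2}pr\log p+r\tau\log r$$
transitions. For $r$ near or above $\sqrt p$, our lower bounds do not match Theorems 3 and 4.

At the confidence level $\eta=1/n$ of [1], Theorems 2 and 3 both give $\sqrt{pr\log n/n}$. This removes the factor $\sqrt{\tau_*}(1+p\sqrt{\tau_*/n})$ from the bounds of [1], removes a further $r^{3/2}$ for $U$, and controls every distribution instead of their average. The further gain from $r\log n$ to $r+\log p$, which also improves the order obtained in [7], is a statement at fixed confidence.

# Appendices

## A Preliminaries

**Notations.** Put $\kappa=C_1/c_1$, $\rho=\sqrt{r/p}$, $\alpha=U^\top\pi$ and $\epsilon=\sqrt{\ell/m}$. By (2), we may take $\epsilon$ smaller than any prescribed constant. Let $G$ and $H$ be orthonormal bases of the column spaces of $U$ and $V$. We write $\sigma(X)\asymp s$ when all $r$ singular values of $X$ are of order $s$.

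**Lemma A.1 (Scales).** *We have $1/\kappa\le d_j\le\kappa$, $a_k\asymp\rho^{-2}$, $\alpha_k\asymp1/r$ and $\sigma_r(P)\ge c_2$. Moreover,*
$$\sigma(A)\asymp\rho,\qquad\sigma(M)\asymp\rho^{-1},\qquad\|A\|_\infty\lesssim\rho^2,\qquad\|G\|_{2,\infty}+\|H\|_{2,\infty}\lesssim\rho .$$

*Proof.* The bounds on $d_j$ follow from $\pi^\top P=\pi^\top$ and (a). Next, $a_k\ge\|Ue_k\|^2\ge c_2\rho^{-2}$. Since $d=Va$,
$$c_2\rho^2\le\|V_k\|^2\le\max_jV_{jk}\le\kappa/a_k .$$
Thus $a_k\asymp\rho^{-2}$, and $\alpha_k\asymp a_k/p$ by (a). It follows that $\|A\|_\infty\lesssim\rho^2$ and, using $d=Va$ again, that $\|V\|_\infty\lesssim\rho^2$.

Condition (c) and the inequality $\|X\|^2\le\|X\|_1\|X\|_\infty$ give $\sigma(U)\asymp\rho^{-1}$, $\sigma(V)\asymp\rho$ and $\sigma_r(P)\ge c_2$. The claims on $\sigma(A)$ and $\sigma(M)$ follow. Finally, $\|G\|_{2,\infty}\le1/\sigma_r(U)$ and $\|H\|_{2,\infty}\le\|V\|_\infty/\sigma_r(V)$. ∎

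**Lemma A.2 (Independent batches).** *Under (2), with probability at least $1-\eta/2$, the counts $m\widehat P_s(i,j)$ coincide with a family of independent Poisson$(mP_{ij})$ variables.*

*Proof.* Extend the trajectory forever. The successor lists of the states are then independent i.i.d. sequences with laws $P_{i,\cdot}$. Batches cut from these infinite lists have the stated Poisson counts. It suffices to show that the observed lists are long enough.

The chain $(Z_t)$ has kernel $V^\top U$ and stationary law $\alpha$. Since $(V^\top U)^{t+1}=V^\top P^tU$, it is within total variation distance $1/8$ of $\alpha$ after $t_0=3\tau_*+1$ steps. By [14, Theorem 3.1], for any initial law, the number $N_k$ of visits to $k$ in $N$ steps satisfies
$$\mathbb P(N_k\le N\alpha_k/2)\le C\alpha_{\min}^{-1/2}\exp\{-N\alpha_k/(288t_0)\}.$$
Take $N=n-1$. By (2), with probability at least $1-\eta/4$, every $k$ occurs at least $n_k=\lceil N\alpha_k/2\rceil$ times among $Z_0,\dots,Z_{n-2}$.

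The states emitted by the different meta-states also form independent i.i.d. sequences, with laws $V_k$. Count the copies of $j$ among the first $n_k$ emissions of each $k$. This count is a sum of independent Bernoulli variables with mean at least $N\pi_j/2$. By Chernoff's bound it is at least $N\pi_j/4\ge8m$, except with probability $e^{-cm}$. Each such emission has an observed successor.

The four batches of a state have total length Poisson$(4m)$, which exceeds $8m$ with probability at most $e^{-cm}$. A union bound over the states finishes the proof. ∎

From now on we work with the Poisson counts and write $\widehat P_s=P+E_s$.

**Lemma A.3 (Concentration).** *Let $E$ be one of the $E_s$ and let $0<t\le m$.*

*(i) Let $z_{ij}$ be fixed Euclidean vectors with $\|z_{ij}\|\le b$ and $\sum P_{ij}\|z_{ij}\|^2\le v$. With probability at least $1-2e^{-t}$,*
$$\Big\|\sum E_{ij}z_{ij}\Big\|\lesssim\sqrt{vt/m}+bt/m .$$

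*(ii) For fixed $X$ and $Y$, with probability at least $1-2e^{-t}$,*
$$\|X^\top EY\|_F\lesssim\min\{\|X\|_{2,\infty}\|Y\|_F,\ \|X\|_F\|Y\|_{2,\infty}\}\sqrt{t/m}.$$

*(iii) With probability at least $1-2pe^{-t}$, $\|E\|\lesssim\sqrt{t/m}$.*

*Proof.* Let $\xi_u$ be independent centered Euclidean vectors with $\|\xi_u\|\le b'$ and $\sum\mathbb E\|\xi_u\|^2\le v'$. Then [15, Theorem 3.4] gives
$$\mathbb P\Big(\Big\|\sum\xi_u\Big\|>x\Big)\le2\exp\{-x^2/(2v'+2b'x/3)\}.$$
For $p\times p$ matrices in the spectral norm, the same bound holds with prefactor $2p$ when $v'$ bounds both $\|\sum\mathbb E\xi_u\xi_u^\top\|$ and $\|\sum\mathbb E\xi_u^\top\xi_u\|$ [16, Theorem 1.6].

Approximate each Poisson count by a binomial, apply these bounds to its Bernoulli summands, and pass to the limit. This gives (i), with $b'=b/m$ and $v'=v/m$, and (iii), with $b'=1/m$ and $v'=\kappa/m$. For (ii), apply (i) to $z_{ij}=X^\top e_ie_j^\top Y$ and use that all row and column sums of $P$ are at most $\kappa$. ∎

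We always apply Lemma A.3 to a batch conditionally on the earlier batches. Unless stated otherwise we take $t=9\ell$, which permits a union bound over $p^2$ events at cost $\eta/100$. In Section C.2 we apply it to five single events with $t=9\log(1/\eta)$, each at the same cost. There are fewer than fifty applications, so the total failure probability is at most $\eta$.

## B Proof of the Anchor Selection Bounds

### B.1 Flattening

**Lemma B.1.** *The matrix $B=R^\top A$ has $\sigma(B)\asymp1$, and $\|R\|_{2,\infty}\lesssim1$. The matrices $\Phi=RB^{-\top}$ and $\Psi=S(MS)^{-1}$ satisfy*
$$\Phi^\top A=M\Psi=I,\qquad\|\Phi\|_{2,\infty}\lesssim1,\quad\|\Phi\|\lesssim\rho^{-1},\qquad\|\Psi\|_{2,\infty}\lesssim\rho^2,\quad\|\Psi\|\lesssim\rho .$$

*Proof.* Let $\widehat\Sigma$ contain the top $r$ singular values of $\widehat P_1$. Then
$$(I-GG^\top)\widehat G=(I-GG^\top)E_1\widehat H\widehat\Sigma^{-1},$$
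which has norm $O(\epsilon)$ by Lemma A.3(iii) and Weyl's inequality. If $O$ is the orthogonal polar factor of $G^\top\widehat G$, then $\|\widehat G-GO\|\le2\|(I-GG^\top)\widehat G\|\le1/4$.

So $GO$ is feasible in Step 1. Hence $\|\rho R\|_{2,\infty}\le\|G\|_{2,\infty}\lesssim\rho$ and $\|\rho R-GO\|\le1/2$. Therefore $\|R\|\lesssim\rho^{-1}$ and $\sigma(R^\top G)\asymp\rho^{-1}$. The same statements hold for $S$ and $H$.

Now $B=(R^\top G)(G^\top A)$ has singular values of order $1$, and $MS=(MH)(H^\top S)$ has singular values of order $\rho^{-2}$. All claims follow. ∎

### B.2 Vertex hunting

The next lemma is a version of the robustness theorem of Gillis [8]. We prove it to show that its constants do not depend on $r$.

**Lemma B.2.** *Let $B=[b_1,\dots,b_r]$ be a square matrix with singular values in $[\sigma,K]$. Let $w_j$ be probability vectors that include $e_1,\dots,e_r$, and suppose $\|y_j-Bw_j\|\le\xi$ for all $j$. If $\xi\le c(\sigma,K)$, then after relabeling, the indices chosen in Step 2 satisfy*
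$$\|w_{j_k}-e_k\|_1\le64K\xi/\sigma^2 .$$

*Proof.* Suppose the picks so far satisfy the conclusion for distinct labels, which form a proper subset $\mathcal I$ of $\{1,\dots,r\}$. For small $\xi$, each pick is within $\sigma/4$ of its vertex. Let $\mathcal K$ be the convex hull of these picks and $0$. Let $z_k$ be $b_k$ minus its projection onto $\mathcal K$, and put $D=\max_k\|z_k\|\le K$.

For $k\notin\mathcal I$, the functional $e_k^\top B^{-1}$ has norm at most $1/\sigma$, and its absolute value on $\mathcal K$ is at most $1/4$. It is therefore at least $3/4$ at $z_k$, and at most $1/4$ at $z_l$ for $l\ne k$. Thus
$$\|z_k\|\ge3\sigma/4,\qquad\|z_k-z_l\|\ge\sigma/2\qquad(k\notin\mathcal I,\ l\ne k).$$
For $k\in\mathcal I$ we have $\|z_k\|\le\sigma/4$, so $\|z_k\|^2\le D^2-\sigma^2/2$.

Let $w$ be the weight vector of the next pick. Comparing this pick with the anchors gives $\mathrm{dist}(Bw,\mathcal K)\ge D-2\xi$. By convexity of $\mathcal K$, this distance is at most $\|\sum_k w(k)z_k\|$. Hence
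$$\begin{aligned}D^2-4K\xi&\le\sum_kw(k)\|z_k\|^2-\frac12\sum_{k,l}w(k)w(l)\|z_k-z_l\|^2\\&\le D^2-\frac{\sigma^2}8\Big[\sum_{k\in\mathcal I}w(k)+\sum_{k\notin\mathcal I}w(k)(1-w(k))\Big].\end{aligned}$$
The bracket is therefore at most $32K\xi/\sigma^2$. It bounds both $\sum_{k\in\mathcal I}w(k)$ and $1-\max_kw(k)$. For small $\xi$, the largest coordinate of $w$ thus has a new label, and the induction continues. ∎

By Lemma A.3(ii), $|\widehat d_j-d_j|+\|R^\top E_2e_j\|\lesssim\epsilon$ for all $j$. Hence $\|y_j-Bw_j\|\lesssim\epsilon$, and Lemma B.2 gives $\|y_{j_k}-b_k\|\lesssim\epsilon$. These constants do not involve $C_0$. For large $C_0$, the set $\mathcal C_k$ therefore contains every anchor of $k$. Conversely,
$$\|w_j-e_k\|_1=2(1-w_j(k))\le2\|w_j-e_k\|\lesssim\epsilon\qquad(j\in\mathcal C_k).\tag{3}$$
In particular, the sets $\mathcal C_k$ are disjoint.

### B.3 Balancing: proof of Theorem 1

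We have
$$Te_k=\sum_jx_k(j)\,(d_j/\widehat d_j)\,w_j .\tag{4}$$
By (3), $\|T-I\|_1\lesssim\epsilon$ for every feasible choice of the $x_k$. This is the first claim.

For the second claim, $\sqrt r\epsilon$ is small. Write $[y_{j_1},\dots,y_{j_r}]=B(I+\Delta_0)$. The columns of $\Delta_0$ have norm $O(\epsilon)$, so $\|\Delta_0\|\le1/2$. Thus $F=\Phi(I+\Delta_0)^{-\top}$ satisfies $\|F\|_{2,\infty}\lesssim1$ and $\|F\|\lesssim\rho^{-1}$. Also $F^\top A=I+\Delta$, where all entries of $\Delta=-(I+\Delta_0)^{-1}\Delta_0$ are $O(\epsilon)$.

Put $v_{jl}=\sum_i(Aw_j)_iF_{il}^2$. Since $|F_{il}+\lambda F_{il}^2|\lesssim|F_{il}|\lesssim1$, Lemma A.3(i) gives, for all $j$ and $l$,
$$g_{jl}=\frac{d_j}{\widehat d_j}\Big(w_j(l)+(\Delta w_j)_l+\lambda v_{jl}\Big)+O\big(\epsilon\sqrt{v_{jl}}+\epsilon^2\big).$$

Let $j\in\mathcal C_k$ and $l\ne k$. By (3), $w_j(l)=O(\epsilon)$ and $(\Delta w_j)_l=\Delta_{lk}+O(\epsilon^2)$. Moreover, $d_j/\widehat d_j=1+O(\epsilon)$ and $C\epsilon\sqrt v\le\lambda v/2+C^2\epsilon^2/(2\lambda)$. Since $\lambda\asymp\sqrt r\epsilon$ and $\epsilon^2\le\epsilon/\sqrt r$, we obtain
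$$-\frac{C\epsilon}{\sqrt r}\le g_{jl}-w_j(l)-\Delta_{lk}\le2\lambda v_{jl}+\frac{C\epsilon}{\sqrt r}.\tag{5}$$
The lower bound gives $\mu_{kl}\ge\Delta_{lk}-C\epsilon/\sqrt r$.

Choose a true anchor $j_k^*\in\mathcal C_k$ for each $k$. Their variances have a bounded sum:
$$\sum_kv_{j_k^*l}=\sum_i(A\mathbf 1)_iF_{il}^2\lesssim\rho^2\|F\|^2\lesssim1 .$$
The upper bound in (5) now gives
$$\sum_{k\ne l}(\mu_{kl}-\Delta_{lk})\le\sum_{k\ne l}(g_{j_k^*l}-\Delta_{lk})\le C\sqrt r\epsilon .\tag{6}$$
By (6) and the lower bound on $\mu_{kl}$, the choice $x_k=e_{j_k^*}$ makes (1) at most $C\sqrt r\epsilon$. The minimizer does at least as well. For the minimizer, (5) and (6) yield
$$\sum_{k\ne l}\sum_jx_k(j)w_j(l)\le\sum_{k\ne l}\sum_jx_k(j)(g_{jl}-\mu_{kl})+\sum_{k\ne l}(\mu_{kl}-\Delta_{lk})+C\sqrt r\epsilon\lesssim\sqrt r\epsilon .$$
By (4), this bounds the off-diagonal sum in row $l$ of $T$. The diagonal entry is $1+O(\epsilon)$. ∎

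## C Proof of Statistical Guarantees

### C.1 Error decomposition

Put $\Xi=\Phi^\top E_4$, $\Theta=E_4\Psi$ and $\widehat T=T+\Xi\Gamma$. The inverses below are shown to exist in Sections C.2 and C.3. Step 4 is then unchanged when $R,S$ are replaced by $\Phi,\Psi$, so
$$\widehat M=\widehat T^{-1}(M+\Xi),\qquad\widehat A=(A+\Theta)(I+\Phi^\top\Theta)^{-1}\widehat T .$$
Rearranging gives
$$\widehat M-T^{-1}M=T^{-1}(I+\Xi\Gamma T^{-1})^{-1}\,\Xi\,(I-\Gamma T^{-1}M),\tag{7}$$
$$\widehat A-A=A(\widehat T-I)+N\widehat T,\tag{8}$$
where
$$N=(I-A\Phi^\top)\Theta(I+\Phi^\top\Theta)^{-1}=(I-A\Phi^\top)(I+\Theta\Phi^\top)^{-1}\Theta .$$
We also use that, for a probability vector $v$ and $s>0$,
$$\|\mathcal N(x)-v\|_1\le2\|x/s-v\|_1 .\tag{9}$$

### C.2 Proof of Theorem 2

Let $\nu=\sqrt{r\log(1/\eta)/m}$. The losses are at most $2$, so we may assume that $\nu$ is small.

By the first part of Theorem 1, the matrices $T$, $T^{-1}$, $\Gamma$ and $I-\Gamma T^{-1}M$ have bounded absolute column sums. Hence $T$, $\Gamma$ and $\Gamma T^{-1}$ have Frobenius norm $O(\sqrt r)$, and $I-\Gamma T^{-1}M$ has Frobenius norm $O(\sqrt p)$. Lemma A.3(ii) with $t=9\log(1/\eta)$ gives
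$$\|\Xi\Gamma\|_F+\|\Xi\Gamma T^{-1}\|_F\lesssim\nu,\qquad\|\Xi(I-\Gamma T^{-1}M)\|_F\lesssim\nu/\rho,\qquad\|\Theta\|_F+\|\Theta T\|_F\lesssim\rho\nu .$$
In particular, $\Xi\Gamma T^{-1}$, $\Theta\Phi^\top$ and $\Phi^\top\Theta$ have spectral norm at most $1/2$.

For an $r\times p$ matrix $X$ we have $|T^{-1}X|_1\le\|T^{-1}\|_1\sqrt{pr}\,\|X\|_F$. Since $|M|_1=p$, (7) gives
$$|\widehat M-M|_1\lesssim\|T^{-1}-I\|_1\,|M|_1+\sqrt{pr}\,\nu/\rho\lesssim p(\epsilon+\nu).$$
Row $k$ of $M$ is $a_kV_k^\top$, with $a_k\asymp p/r$. So (9) gives $\bar L_V\lesssim\epsilon+\nu$.

The second expression for $N$ and the bound $\|A\Phi^\top\|\lesssim1$ give
$$\|N\widehat T\|_F\lesssim\|\Theta T\|_F+\|\Theta\|_F\|\Xi\Gamma\|_F\lesssim\rho\nu .$$
By (8),
$$|\widehat A-A|_1\le|T-I|_1+r\|\Xi\Gamma\|_F+\sqrt{pr}\,\|N\widehat T\|_F\lesssim r(\epsilon+\nu).$$
Since $U=A\,\mathrm{diag}(a)$ and $a=M\mathbf 1$, (9) gives
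$$|\widetilde U-U|_1\le\|\widehat a-a\|_1+2\max_ka_k\cdot|\widehat A-A|_1\lesssim p(\epsilon+\nu).$$
Applying (9) to each row yields $\bar L_U\lesssim\epsilon+\nu$. This is the stated rate. ∎

### C.3 Proof of Theorem 3

We may assume that $\sqrt r\epsilon$ is small, so both parts of Theorem 1 apply. Lemma A.3(iii), together with part (ii) applied to single rows and columns, gives
$$\|\Theta\|\lesssim\rho\epsilon,\qquad\|\Theta\|_{2,\infty}\lesssim\rho^2\epsilon,\qquad\|\Xi\|_{2,\infty}\lesssim\epsilon/\rho,\qquad\max_k\|\Xi\Gamma e_k\|\lesssim\epsilon .$$

For row $l$ of $\Xi\Gamma$, use Lemma A.3(i) with $z_{ij}=\Phi_{il}\Gamma^\top e_j$. Each row of $\Gamma$ has at most one nonzero entry, and that entry is positive and bounded. So $\|z_{ij}\|\lesssim1$, and
$$\sum_{i,j}P_{ij}\|z_{ij}\|^2\lesssim\sum_i\Phi_{il}^2\,(AT\mathbf 1)_i\lesssim\|\Phi\|^2\rho^2\|T\|_\infty\lesssim1 .$$
Thus $\|\Xi\Gamma\|_{2,\infty}\lesssim\epsilon$. With Theorem 1, this gives
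$$\|\widehat T-I\|_1+\|\widehat T-I\|_\infty\lesssim\sqrt r\epsilon .$$

From $\widehat M-M=\widehat T^{-1}\big((I-\widehat T)M+\Xi\big)$ we get
$$\|\widehat M-M\|_\infty\lesssim\sqrt r\epsilon\rho^{-2}+\sqrt p\,\epsilon/\rho\lesssim\sqrt r\epsilon\rho^{-2}.$$
Hence $L_V^{\max}\lesssim\sqrt r\epsilon$ by (9), and $\widehat a_k=a_k(1+O(\sqrt r\epsilon))$ for all $k$.

Since $\|\Phi^\top\Theta\|\lesssim\epsilon$, the first expression for $N$ gives $\|N\|\lesssim\rho\epsilon$ and $\|N\|_{2,\infty}\lesssim\rho^2\epsilon$. Using $\|N\|_1\le\sqrt p\|N\|$ and $\|N\|_\infty\le\sqrt r\|N\|_{2,\infty}$ in (8), we find
$$\|\widehat A-A\|_1\lesssim\sqrt r\epsilon,\qquad\|\widehat A-A\|_\infty\lesssim\rho^2\sqrt r\epsilon .$$
By the first bound, $\widetilde U=\widehat A_+\,\mathrm{diag}(a')$ with $a_k'=a_k(1+O(\sqrt r\epsilon))$. By the second, $\|\widetilde U-U\|_\infty\lesssim\sqrt r\epsilon$. Now apply (9). ∎

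### C.4 Proof of Theorem 4

Section B.2 shows that $\mathcal A^*\subseteq\widehat{\mathcal A}$. For the converse, condition (a) gives
$$\mathbb P_{X_0\sim\pi}(Z_0=l\mid X_1=j)=\alpha_lV_{jl}/\pi_j\le\kappa a_lV_{jl}\le\kappa^2w_j(l).$$
For $j\in\mathcal C_k$, summing over $l\ne k$ and using (3) gives $\delta_j\le C\epsilon$. The sample size condition makes this smaller than $\delta$, so $j\in\mathcal A^*$. ∎

## D Proof of the Lower Bounds

Split the states into $r$ blocks of sizes $p_k\in\{\lfloor p/r\rfloor,\lceil p/r\rceil\}$, so that $0.8\le p_kr/p\le1.25$. Let $\beta(j)$ be the block of $j$, and let $J$ be the $p\times r$ block indicator matrix. In each block, mark $h=\lfloor p/(4r)\rfloor\ge p/(8r)$ disjoint ordered pairs of states. Define
$$K=\tfrac12I+\tfrac1{2r}\mathbf 1\mathbf 1^\top,\qquad U^0=JK,\qquad V^0=J\,\mathrm{diag}(p_k)^{-1}.$$
The resulting chain $P^0$ has stationary law $\pi^0_j=1/(rp_{\beta(j)})$ and belongs to $\mathcal P$.

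Every chain in Sections D.1 and D.2 is irreducible, and its rows dominate a common measure of mass at least $3/8$. Since $2(5/8)^3<1/2$, all these chains have $\tau_*\le3$.

### D.1 Hidden anchors

**Construction.** Let $q\in\{1,r\}$. Put $\omega=\mathbf 1/r$ if $q=1$, and $\omega=e_1$ if $q=r$. In both cases $r\|\omega\|^2=r\max_l\omega_l=q$. For $0<\gamma\le1/(10q)$, set
$$Q=(1-\gamma)I+\gamma\omega\mathbf 1^\top,\qquad s=Q\mathbf 1,\qquad\zeta_{lk}=\frac\gamma{1-\gamma}\Big(1-\frac{(K\omega)_l}{K_{lk}}\Big).$$
Then $|\zeta_{lk}|\le1/4$ and $\sum_lK_{lk}\zeta_{lk}=0$. Since $Q^{-1}-I=\frac{\gamma}{1-\gamma}(I-\omega\mathbf 1^\top)$, we also have $(KQ^{-1})_{lk}=K_{lk}(1+\zeta_{lk})$.

Choose one marked pair in each block. Let $\theta_j$ be $+1$ and $-1$ on the two states of each chosen pair, and $0$ elsewhere. With $\gamma_j=(1-\theta_j)\gamma$, define
$$U^\theta=JKQ^{-1}\mathrm{diag}(s),\qquad V^\theta_{jl}=\frac{(1-\gamma_j)\mathbf 1\{l=\beta(j)\}+\gamma_j\omega_l}{p_{\beta(j)}\,s_l}.$$
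These factors are nonnegative and correctly normalized, and the states with $\theta_j=1$ are anchors. Multiplying them gives
$$P^\theta_{ij}=P^0_{ij}\big(1+\theta_j\zeta_{\beta(i)\beta(j)}\big),$$
so $\pi^0$ remains stationary.

The entries of $s$ lie in $[0.9,1.1]$, the singular values of $Q$ lie in $[0.8,1.1]$, and $\sigma_r(K)=1/2$. Together with $J^\top V^\theta=Q^\top\mathrm{diag}(s)^{-1}$, these facts give (c) with $c_2=1/16$. Thus $P^\theta\in\mathcal P$.

**Separation.** Every column of $V^0$ is supported on one block, and the largest entry of every row of $U^0$ is $K_{11}$.

- If $q=1$, every column of $V^\theta$ has mass at least $\gamma/2$ outside any given block. Every row of $U^\theta$ has an entry of at least $K_{11}+\gamma/4$.
- If $q=r$, then $s_1=1+\gamma(r-1)$. The column $V_1^\theta$ has mass $1/s_1$ on block 1 and $\gamma(r-1)/s_1$ off it. It therefore has mass at least $\gamma r/4$ outside any given block. For $i$ in block 1, $U^\theta_{i1}=K_{11}s_1\ge K_{11}+\gamma r/4$.

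Under every relabeling, both factors are thus at distance at least $\gamma q/4$ from those of $P^0$. This holds in the average loss for $q=1$ and in the maximum loss for $q=r$.

**Indistinguishability.** Choose the pairs uniformly and independently across blocks. Let $\mathcal L_\theta$ be the likelihood ratio of the trajectory with respect to $P^0$. For independent $\theta,\theta'$, let $\mathcal I$ be the set of blocks in which they choose the same pair, so that $|\mathcal I|\sim\mathrm{Bin}(r,1/h)$.

Under $P^0$, the block labels form a stationary chain with kernel $K$. Given the labels, the states are independent and uniform in their blocks. Therefore
$$\mathbb E_0[\mathcal L_\theta\mathcal L_{\theta'}]=\frac1r\mathbf 1^\top\widetilde K^n\mathbf 1,\qquad\widetilde K_{lk}=K_{lk}\Big(1+\frac{2\zeta_{lk}^2}{p_k}\mathbf 1\{k\in\mathcal I\}\Big).$$
Put $\xi=(\widetilde K-K)\mathbf 1$, so that $0\le\xi_l\le1/8$. Expanding the square gives
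$$\sum_lK_{lk}\zeta_{lk}^2=\frac{\gamma^2}{(1-\gamma)^2}\Big(\sum_l\frac{(K\omega)_l^2}{K_{lk}}-1\Big)\le4\gamma^2q .$$
Hence the mean $\bar\xi$ of the entries of $\xi$ is at most $10|\mathcal I|\gamma^2q/p$.

The vector $f=\mathbf 1+4\xi$ has entries in $[1,3/2]$, and
$$(\widetilde Kf)_l\le1+2\xi_l+2\bar\xi+\tfrac32\xi_l\le(1+2\bar\xi)f_l .$$
Iterating this inequality gives
$$\mathbb E_0[\mathcal L_\theta\mathcal L_{\theta'}]\le(1+4\bar\xi)(1+2\bar\xi)^n\le e^{y|\mathcal I|},\qquad y=60n\gamma^2q/p .$$
So the chi-square divergence of the mixture from $P^0$ is at most $\exp\{r(e^y-1)/h\}-1$.

If $y\le\ell_0/64$, then $e^y-1\le p/(64r^2)\le h/(8r)$, and the divergence is below $1/4$. The total variation distance is then at most $1/4$. Thus every test errs with probability at least $3/8$ under $P^0$ or under some $P^\theta$, whenever
$$n\gamma^2q\le p\ell_0/3840 .\tag{10}$$

**Consequences.** Take the largest $\gamma\le1/(10q)$ that satisfies (10). This gives the lower bound $c\min\{1,\sqrt{p\ell_0/n}\}$ for both average losses, and $c\min\{1,\sqrt{pr\ell_0/n}\}$ for both maximum losses.

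For part 3 of Theorem 5, take $q=1$ and $\gamma=2\delta_*$. Every state is an anchor under $P^0$. Under $P^\theta$ only $r$ states are anchors, and all others have $\delta_j=\gamma_j(1-1/r)\ge\delta_*$. Recovering $\mathcal A^*$ would solve the testing problem, so part 3 follows.

### D.2 The dimension term

Let $\gamma\le1/4$. We use two families indexed by sign vectors.

*Family for $V$.* Take $U=J$. Column $V_k$ spreads mass $1/2$ uniformly over the unmarked states of block $k$. On each of the $hr$ marked pairs it puts masses $(1+\gamma\sigma)/(4hr)$ and $(1-\gamma\sigma)/(4hr)$. There is a separate sign $\sigma$ for each pair and each $k$, so $D=hr^2\ge pr/8$ signs in total. The meta-state kernel is $K$, so $\pi=V\mathbf 1/r$ and $p\pi_j\in[0.4,2.5]$. The unmarked states are anchors, and their rows alone give $V^\top V\succeq\frac r{5p}I$.

*Family for $U$.* Take $V=V^0$. In each row of $U^0$, add $\gamma\sigma/(2r)$ to coordinate $2k-1$ and subtract it from coordinate $2k$, for $k\le r/2$. There is a separate sign for each row and each $k$, so $D\ge pr/3$. The meta-state kernel is $\frac12I$ plus a matrix with entries between $(1-\gamma)/(2r)$ and $(1+\gamma)/(2r)$. Hence $r\alpha_k\in[1-\gamma,1+\gamma]$, and (a) holds. The perturbation of $U^0$ has norm at most $\frac18\sqrt{p/r}$, so (c) holds.

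In both families, columns with different labels are farther apart than columns with the same label. The distances are at least $1$ versus at most $\gamma$ in the first family, and at least $0.3p/r$ versus at most $\gamma p/r$ in the second. So the identity is the best relabeling, and each differing sign contributes at least $\gamma/(2D)$ to the relevant average loss.

Within a family, the transition probabilities have a common support, and both they and the stationary probabilities have ratios $1+O(\gamma)$. The Kullback–Leibler divergence between two trajectory laws is therefore $O(n\gamma^2)$.

The Varshamov–Gilbert bound [17, Lemma 2.9] supplies, for $D\ge8$, at least $2^{D/8}$ sign vectors at pairwise Hamming distance at least $D/8$. Take $\gamma=c\min\{1,\sqrt{pr/n}\}$. If $pr$ exceeds an absolute constant, Fano's inequality gives an average loss of at least $\gamma/32$ with probability at least $1/2$. If $pr$ is bounded, Section D.1 already gives a bound of this order.

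Since $\log p\le\ell_0+2r$, Sections D.1 and D.2 together prove part 1 of Theorem 5. They also prove part 2, because a maximum is at least an average. ∎

### D.3 Proof of Theorem 6

Let $\vartheta=3/(2\tau)\le1/2$ and take
$$U=J\big((1-\vartheta)I+\vartheta\mathbf 1\mathbf 1^\top/r\big).$$
For $\sigma\in\{\pm1\}^r$, let $V_k$ be supported on block $k$. It puts masses $(1\pm\sigma_k/2)/p_k$ on the two states of each marked pair, and $1/p_k$ on the other states.

Then $\pi=V\mathbf 1/r$, and (a), (c) and Assumption 1 hold. Also $P\ge\vartheta\mathbf 1\pi^\top$ entry-wise, and $2(1-\vartheta)^\tau<1/2$, so $\tau_*\le\tau$. Distinct sign vectors are at distance at least $\min_k2h/p_k\ge1/5$ in $L_V^{\max}$, under every relabeling.

The chain starts in a uniform block. At each step it redraws its block uniformly with probability $\vartheta$, and otherwise stays in the same block. The number $W$ of draws needed to see all blocks satisfies $W\ge2$, $\mathbb EW\ge r\log r$ and $\mathrm{Var}\,W\le2r^2$. Use Chebyshev's inequality for large $r$, and $W\ge2$ for bounded $r$. This gives an absolute $c'>0$ with
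$$\mathbb P(W-1<c'r\log r)\le1/4 .$$
The expected number of redraws is $n\vartheta$. If $n\vartheta\le c'r\log r/4$, Markov's inequality shows that some block is unvisited with probability at least $1/2$.

Give $\sigma$ the uniform prior. On a trajectory that misses block $k$, the posterior is invariant under flipping $\sigma_k$. An estimate can have $L_V^{\max}<1/10$ for at most one $\sigma$, so it fails with conditional probability at least $1/2$. ∎

## E Technical Proofs

*Proof of Proposition 1.* Lemma A.1 gives (b). Let $\Omega=U^\top PV=U^\top UV^\top V$. Then
$$\mathrm{tr}\,\Omega=\|P\|_F^2\ge c_2^2r,\qquad\mathbf 1^\top\Omega\mathbf 1=d^\top V\mathbf 1\le\kappa r .$$
So the largest entry of $\Omega$ is at least $c_2^2$, and the smallest is at most $\kappa/r$. Condition (e) therefore gives $r\le\kappa C_4/c_2^2$.

Condition (e) also makes every entry of $\Omega$ at least $c_2^2/C_4$. Let $P^*$ be the time reversal of $P$, so that $P^*\ge P^\top/\kappa$ entry-wise. Since $PP^\top P=U\Omega^\top V^\top$ and $V\mathbf 1\ge\pi$,
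$$PP^*P\ge\vartheta\,\mathbf 1\pi^\top,\qquad\vartheta=c_2^2/(\kappa C_4).$$
The kernel $PP^*P$ preserves $\pi$, so its norm on mean-zero functions in $L^2(\pi)$ is at most $1-\vartheta$. That norm is the cube of the corresponding norm of $P$. Since $P_{ij}/\pi_j\lesssim r$,
$$\|(P^{t+1})_{i,\cdot}-\pi^\top\|_1\lesssim\sqrt r\,(1-\vartheta)^{t/3}.$$
As $r$ is bounded, so is $\tau_*$. ∎
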